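# HOW MANY LAWS CAN ONE OPERATOR ABSORB?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Symbolic regression with a learnable operator can cheat on a single law by taking the operator to be the law itself. The proposed remedy is to make several laws share the operator. We ask how many unrelated laws one operator can absorb when it must be real analytic, so that it cannot be glued together from independent pieces. It can absorb all of them. Given any countable list of analytic laws on compact intervals, there is one operator, analytic on the whole real line, with which a single 32-node formula expresses every law exactly. Only the constants change from law to law. We then find the exact cost. Say that a function has rate $\kappa$ if its Chebyshev coefficients decay like $e^{-k/\kappa}$. An operator of arity $a$ and rate $\kappa$ absorbs any laws in $a$ variables whose rates satisfy $\sum_i\kappa_i^a<\kappa^a$, and it absorbs almost none when the inequality is reversed, whatever the formulas. For one-variable laws of a common rate, this limit is approached by formulas whose size does not grow with the number of laws. Sharing therefore does nothing to stop memorization unless the complexity of the operator is also charged.

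## 1 INTRODUCTION

> *"When I make a word do a lot of work like that," said Humpty Dumpty, "I always pay it extra."* Carroll (1871), *Through the Looking-Glass*

Anonymous (2027) extend symbolic regression with an operator $\varphi$ whose shape is fitted to the data and which costs one node wherever it appears. They point out that a lone law such as $\sqrt x+x$ is then *absorbed*: its shortest formula is $\varphi(x)$, and no reusable function is found. They therefore fit several laws with the same $\varphi$, and they show that the laws can force it to be the missing function. Their theorems combine two restrictions. The operator is shared, and it comes from a fixed finite-dimensional family. We ask how much the first restriction achieves alone.

A merely smooth operator escapes it at once. We can place the graphs of the laws side by side, join them, and write the $n$th law as $\varphi(x+c_n)$. But the functions one hopes to discover, such as $J_0$ and $\cos$, are analytic, and analyticity seems to close this route. If $\varphi$ is analytic on the line, then $f_1(x)=\varphi(x+c_1)$ determines it everywhere and leaves no room for $f_2$. The classical ways of packing many functions into one analytic function add arguments. The generating function of the Bessel functions has a second variable, and the hypergeometric function has three parameters.

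We show that no extra argument is needed. For any analytic laws $f_1,f_2,\dots$ on intervals $[p_n,q_n]$, there is one analytic $\varphi:\mathbb R\to\mathbb R$ such that

$$f_n(x)=\varphi(x+c_n)+\varphi(x+v_n+d_n)+\varphi(x-v_n+d_n),\qquad v_n=\sqrt{(x-p_n)(q_n-x)}. \tag{1}$$

The equality is exact. The list may contain, all at once, every polynomial with rational coefficients, every $J_k$, and $\Gamma$ and $\zeta$ on every rational interval free of poles.

Where does the information go? It goes into the complex singularities of $\varphi$, and we can say how much room it takes. We assign to each analytic function a rate, which measures how many coefficients a given accuracy requires. A shared unary operator can absorb typical laws when its rate exceeds the sum of theirs, and cannot when it falls short (Section 4). So one shared operator is worth as much as independent operators with the same total budget.

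## 2 DESCRIPTIONS WITH A SHARED OPERATOR

We use the library of the $J_0$ experiment of Anonymous (2027), namely $+,-,\times,/,\sqrt{\cdot},\exp,\log,\sin,\cos$, together with one operator $\varphi$ of arity $a$. A *formula* is a finite tree whose leaves are variables and real constants. Its *size* is its number of nodes, and a *call* is an occurrence of $\varphi$.

A *description* of some laws consists of one operator and one formula per law. At each point of the law's domain, every node must be defined and real, and the formula must equal the law. The square root is defined on $[0,\infty)$. A law on a compact box is *analytic* if it extends holomorphically to a complex neighborhood of the box.

Formula (1) has size 32. The root $v_n$ has 8 nodes, the three calls have 4, 13 and 13, and two additions join them.

## 3 ABSORBING EVERY LAW ON A LIST

This section and the next two describe the results in words. The appendices give the full statements and proofs.

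**One formula for all laws (Theorem 1).** Consider the law $1/(2-x)$ on $[-1,1]$. It cannot be a piece of a function analytic on the line, because its pole is in the way. However,

$$\frac1{2-x}=-\frac{2}{3+x^2}+\sum_{s=x\pm\sqrt{1-x^2}}\frac{4-s}{(s-2)^2+3}.$$

The two rational functions on the right have no real poles, and both vanish at infinity. Cauchy's formula writes any analytic law as a superposition of poles, so every law has such a representation by two decaying functions. We place these functions far apart and add them. Their tails disturb one another slightly, and a convergent series of corrections removes the disturbance exactly. The resulting operator can be made as close as we like to $J_0$, or to any continuous function, on any bounded range. An operator of arity $a$ absorbs laws in $a$ variables in the same way.

**More laws need not help (Corollary 2).** Any $m$ analytic laws in one variable thus have a description with $32m$ nodes. If their true formulas need more, the shortest description discards the true operator. This happens, for example, when the laws are generic polynomials of degree 19 in $J_0(x)$. Every law is built from the same missing function, yet for no value of $m$ does a shortest description use it.

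## 4 HOW MUCH ROOM DO THE LAWS TAKE?

Theorem 1 uses the whole real line. In practice an operator receives arguments from a bounded range, which we rescale to $[-1,1]^a$. Write $\mathcal A_\kappa$ for the real functions on this cube that extend holomorphically to $\mathcal E_\kappa^a$, where

$$\mathcal E_\kappa=\{\cos\theta:\ |\operatorname{Im}\theta|<1/\kappa\}$$

is a Bernstein ellipse. We say that these functions have *rate* $\kappa$. Polynomials of degree about $\kappa n$ approximate them to within $e^{-n}$, and a larger rate gives a larger class.

**The capacity of an operator (Theorem 3).** Laws of rates $\kappa_1,\dots,\kappa_m$ can always be described with an operator of rate $\kappa$ if

$$\kappa_1^a+\dots+\kappa_m^a<\kappa^a .$$

If the inequality is reversed, then almost every such collection has no description with an operator of that rate. This converse allows formulas of any size, with arbitrary constants and nested calls. An operator of rate $\kappa$ therefore holds $(\kappa/\kappa_0)^a$ typical laws of rate $\kappa_0$, up to rounding.

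**Formulas of bounded size approach the capacity (Theorem 4).** The formulas in Theorem 3 grow with the number of laws, so one might hope that a limit on their size lowers the capacity substantially. For unary operators and laws of a common rate it does not. Any fixed fraction of the capacity, say 99%, is reached by formulas whose size is bounded independently of the number of laws.

## 5 DELETING THE SQUARE ROOT

Formula (1) relies on a square root inside the arguments of $\varphi$. Two results show what happens without it.

**The operator can supply its own root (Theorem 5).** Suppose that $\varphi$ only has to be continuous on $[0,\infty)$ and analytic on $(0,\infty)$, as $\sqrt{\cdot}$ is. We can then also arrange that $\varphi(1+x)+\varphi(1-x)=\sqrt{1-x^2}$. Every countable list of analytic laws on $[-1,1]$ is then absorbed by a 34-node formula that uses only $+$, $-$ and $\varphi$.

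**Affine arguments cannot absorb two laws (Theorem 6).** Suppose instead that $\varphi$ is analytic on the line and that every call has an affine argument. Then two random entire laws almost surely have no description over $+,-,\times,\sqrt{\cdot}$, however long the formulas. Here the intuition that an analytic operator has room for one law is correct. Allowing the curved arguments of (1) raises the number from one to infinity.

## 6 RELATED WORK

**Shared operators.** Anonymous (2027) introduce the setting and observe that one law can be absorbed. Their Lemma 3 limits the changes that a rival operator can imitate by its number of parameters. Theorem 3 identifies the corresponding limit for infinite-dimensional analytic families and shows that it is sharp. KANs give each edge its own function (Liu et al., 2025). By Theorem 1, a KAN with analytic edge functions on compact ranges can be rewritten exactly with one shared analytic function, called three times per edge.

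**Single generators.** Every countable family of operations on an infinite set is generated by one binary operation, with no regularity (Łoś, 1950). Odrzywołek (2026) generates the exp-log functions from the explicit binary operator $e^x-\log y$, with formulas that grow with the target. Our operator is not elementary. It is unary, it covers any countable analytic family, and its formula is fixed.

**Universal formulas.** The translates of one entire function can approximate every entire function (Birkhoff, 1929). Maiorov & Pinkus (1999) store a dense family along the line inside one analytic activation, and Yarotsky (2023) studies which fixed formulas are universal. We borrow the idea of distant storage, but those results are approximations and ours are identities. Bartsch (2026) generates every analytic function exactly in a model that can also project sets and solve boundary value problems.

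**Splitting analytic functions.** Separating singularities by cutting a Cauchy integral is classical (Aronszajn, 1935). The closest result to our Lemma 1 is that of Dritschel et al. (2017). For suitable maps $u_k$ from a domain to the disk, they write a bounded holomorphic function as $\sum_kF_k\circ u_k$ up to a compact error operator. They treat one function with separate $F_k$ on the disk, whereas we need one real function on the line for infinitely many laws. The expansion (6) below is the multicentric representation of Nevanlinna (2012).

**Counting arguments.** Our converse follows the entropy method of Kolmogorov & Tikhomirov (1959). Sharp entropy estimates for analytic classes are given by Allard & Bölcskei (2024). The additional work here is to keep the exact constant through singular, nested formulas and to attain it. Theorem 6 is related to the polynomial constraints of Yarotsky (2023). Its use of amenability was suggested by the example of Ornstein & Weiss (1987), in which one function on a free group encodes two.

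## 7 CONCLUSION

One analytic operator can absorb every law on a countable list, exactly and at a fixed cost per law. What limits absorption is the rate of the operator, which a node count ignores. Theorems 3 and 4 suggest a price for a learned operator: a charge proportional to $\kappa^a$ makes typical unrelated laws cost the same whether they share an operator or not.

Our results concern exact descriptions of laws with no more variables than the operator has arguments. They do not say that a search would find these descriptions. Formula (1) already exceeds the 30-node limit in the synthetic experiments of Anonymous (2027), so the issue arises when the method is scaled to longer laws and richer operators. We do not know whether an entire operator can absorb arbitrarily many entire laws with formulas of bounded size.

## REFERENCES

T. Allard and H. Bölcskei. Metric entropy of analytic function classes via ellipsoidal methods. arXiv:2405.11066, 2024.

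Anonymous. Learning the vocabulary of mathematics from data. Under review at ICLR, 2027.

N. Aronszajn. Sur les décompositions des fonctions analytiques uniformes et sur leurs applications. *Acta Math.*, 65, 1935.

C. Bartsch. The extended analog computer can generate every analytic function. arXiv:2612.12597, 2026.

G. D. Birkhoff. Démonstration d'un théorème élémentaire sur les fonctions entières. *C. R. Acad. Sci. Paris*, 189, 1929.

Yu. A. Brudnyi and M. I. Ganzburg. On an extremal problem for polynomials in $n$ variables. *Math. USSR Izv.*, 7, 1973.

L. Carroll. *Through the Looking-Glass*. Macmillan, 1871.

M. A. Dritschel, D. Estévez, and D. Yakubovich. Traces of analytic uniform algebras on subvarieties and test collections. *J. London Math. Soc.*, 2017. arXiv:1505.01838.

E. Følner. On groups with full Banach mean value. *Math. Scand.*, 3, 1955.

A. N. Kolmogorov and V. M. Tikhomirov. $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. *Uspekhi Mat. Nauk*, 14(2), 1959.

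Z. Liu et al. KAN: Kolmogorov-Arnold networks. In *ICLR*, 2025.

J. Łoś. Un théorème sur les superpositions des fonctions définies dans les ensembles arbitraires. *Fund. Math.*, 37, 1950.

V. Maiorov and A. Pinkus. Lower bounds for approximation by MLP neural networks. *Neurocomputing*, 25, 1999.

O. Nevanlinna. Multicentric holomorphic calculus. *Comput. Methods Funct. Theory*, 12, 2012.

A. Odrzywołek. The exp-log functions from a single binary operator. arXiv:2603.21852, 2026.

D. S. Ornstein and B. Weiss. Entropy and isomorphism theorems for actions of amenable groups. *J. Analyse Math.*, 48, 1987.

A. Ostrowski. Über Dirichletsche Reihen und algebraische Differentialgleichungen. *Math. Z.*, 8, 1920.

D. Yarotsky. Structure of universal formulas. In *NeurIPS*, 2023. arXiv:2311.03910.

## A ABSORPTION BY A FIXED FORMULA

### A.1 STATEMENT

**Theorem 1** (One formula for all laws). *Let $f_1,f_2,\dots$ be real analytic laws on intervals $[p_n,q_n]$, with $p_n<q_n$.*

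*(a) There are a real analytic $\varphi:\mathbb R\to\mathbb R$ and real constants $c_n,d_n$ such that (1) holds for all $n$ and all $x\in[p_n,q_n]$. On a given compact interval, $\varphi$ can be chosen arbitrarily close to a given continuous function.*

*(b) Any sequence of analytic laws on compact boxes in $\mathbb R^a$ is described by one operator analytic on $\mathbb R^a$ and the formula with $3^a$ calls obtained by applying (1) in each variable.*

### A.2 MOVING POLES OFF THE REAL LINE

For $1<b\le2$ and $0<h\le1$, let $Q=\{|\operatorname{Re}x|\le b,\ |\operatorname{Im}x|\le h\}$. Let $A(Q)$ be the real Banach space of functions continuous on $Q$, holomorphic inside and real on $[-b,b]$, with the supremum norm. Put $v=\sqrt{1-x^2}$. For either branch,

$$|x\pm v|\le\sqrt5+\sqrt6<5\qquad(x\in Q). \tag{2}$$

**Lemma 1** (One law as two decaying functions). *For each $b\in(1,2]$ there are $h_0\in(0,1]$ and $C>0$ such that, for every $h\in(0,h_0]$, there are linear maps $P_1,P_2$ on $A(Q)$ with the following properties. Write $(b_1,h_1)=(b,h)$ and $(b_2,h_2)=(5,h_0)$.*

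1. *$P_1g(x)+P_2g(x+v)+P_2g(x-v)=g(x)$ for $x\in[-1,1]$.*
2. *$P_jg$ is real on $\mathbb R$ and holomorphic on $\{|\operatorname{Im}t|<h_j\}\cup\{|\operatorname{Re}t|>b_j\}$. On each compact subset it is bounded by a constant times $\|g\|$.*
3. *$|P_jg(t)|\le Ch\|g\|\,(|\operatorname{Re}t|-b_j)^{-2}$ when $|\operatorname{Re}t|>b_j$.*

*Proof.* For $\zeta\ne\pm1$ put $\eta^2=1-\zeta^2$ and

$$\alpha_\zeta(t)=\frac1{\zeta-t}-\frac{\zeta}{\eta^2-t^2},\qquad \beta_\zeta(t)=\frac{t-2\zeta}{(t-\zeta)^2-\eta^2}.$$

Since $(\zeta+\eta-x)^2-v^2=2(\zeta-x)(\eta-x)$, we have

$$\sum_{s=x\pm v}\frac{\zeta-\eta}{\zeta+\eta-s}=\frac{\zeta}{\eta-x}-\frac{\eta}{\zeta-x}.$$

Dividing by $\eta$ and averaging over the two signs of $\eta$ gives

$$\alpha_\zeta(x)+\beta_\zeta(x+v)+\beta_\zeta(x-v)=0. \tag{3}$$

The poles of $\alpha_\zeta$ are among $\zeta,\pm\eta$, and those of $\beta_\zeta$ are among $\zeta\pm\eta$.

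Near $\zeta=1/2$ these five points are real analytic functions of $\zeta$ with nonzero derivatives. So we can fix $\omega$ near $1/2$ for which all five are non-real, the first three have modulus below 1, and the last two have modulus below 2. Let $\alpha_*=(\alpha_\omega+\alpha_{\bar\omega})/2$ and $\beta_*=(\beta_\omega+\beta_{\bar\omega})/2$. This pair also satisfies (3). Put $\gamma=\sqrt{b^2-1}$, and choose $h_0\le\gamma/2$ smaller than the distance from these fixed poles to $\mathbb R$.

Split the positively oriented boundary of $Q$ into its horizontal sides $H$ and vertical sides $V$. For $\zeta\in V$, write $\zeta=\cos(\theta_1+i\theta_2)$ and $\eta=\sin(\theta_1+i\theta_2)$. Then

$$(\operatorname{Im}\eta)^2=\cos^2\theta_1\sinh^2\theta_2=(\operatorname{Re}\zeta)^2-\cos^2\theta_1\ge\gamma^2 .$$

Taking imaginary parts in $\eta^2=1-\zeta^2$ now gives $|\operatorname{Re}\eta|\le bh/\gamma\le b$. Also $|\operatorname{Im}(\zeta\pm\eta)|\ge\gamma-h\ge h_0$, and $|\zeta\pm\eta|<5$ by (2). Define

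$$P_1g(t)=\frac1{2\pi i}\int_H\frac{g(\zeta)\,d\zeta}{\zeta-t}+\frac1{2\pi i}\int_Vg(\zeta)\Big(\frac{\zeta}{\eta^2-t^2}+\alpha_*(t)\Big)d\zeta,$$

$$P_2g(t)=\frac1{2\pi i}\int_Vg(\zeta)\big(\beta_*(t)-\beta_\zeta(t)\big)\,d\zeta .$$

Property 2 follows from the location of the poles and from symmetry under conjugation. Off $\partial Q$ we can rewrite the first definition as

$$P_1g(t)=\frac1{2\pi i}\oint_{\partial Q}\frac{g(\zeta)\,d\zeta}{\zeta-t}+\frac1{2\pi i}\int_Vg(\zeta)\big(\alpha_*(t)-\alpha_\zeta(t)\big)\,d\zeta. \tag{4}$$

Cauchy's formula and (3) give property 1.

For $|\operatorname{Re}t|>b$ the first integral in (4) vanishes. As $t\to\infty$ we have $t\alpha_\zeta(t)\to-1$ and $t\beta_\zeta(t)\to1$, whatever $\zeta$ is. Hence $\alpha_*-\alpha_\zeta$ (for $j=1$) and $\beta_*-\beta_\zeta$ (for $j=2$) have the form $\sum_kr_k/(w_k-t)$, with at most nine terms and $\sum_kr_k=0$. For $\zeta\in V$, the $r_k$ and $w_k$ are bounded in terms of $b$, and $|\operatorname{Re}w_k|\le b_j$. The sum equals

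$$\sum_k\frac{r_k(w_1-w_k)}{(w_k-t)(w_1-t)}=O\big((|\operatorname{Re}t|-b_j)^{-2}\big).$$

Since $V$ has length $4h$, property 3 follows. □

### A.3 PLACING THE LAWS SIDE BY SIDE

*Proof of Theorem 1.* (a) Rescale each law to $[-1,1]$, let $r_n=(q_n-p_n)/2$, and include the midpoint of the interval in $c_n$ and $d_n$. Equation (1) becomes $L_n\varphi=f_n$, where

$$L_n\psi(x)=\psi(c_n+r_nx)+\sum_\pm\psi\big(d_n+r_n(x\pm v)\big).$$

Choose a rectangle $Q_n$ to which Lemma 1 applies and near which $f_n$ is holomorphic. Fix numbers $M_n\ge1+\|f_n\|$. Let $X$ be the Banach space of sequences $g=(g_n)$ with $g_n\in A(Q_n)$ and $\|g\|=\sup_n\|g_n\|/M_n<\infty$.

Each $n$ contributes two terms, $P_1g_n((t-c_n)/r_n)$ and $P_2g_n((t-d_n)/r_n)$, where the maps are those of $Q_n$. Attach to these terms the open disks of radius $5r_n$ about $c_n$ and $d_n$. List all the terms as $\psi_1,\psi_2,\dots$, with disks $D_1,D_2,\dots$. Given $R,\varepsilon>0$, choose the centers one after another so that, whenever $\|g\|\le1$:

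- $\psi_k$ is holomorphic and bounded by $2^{-k}/6$ on $D_l$ for every $l\ne k$;
- $\psi_k$ is holomorphic and bounded by $\varepsilon2^{-k}$ on $\{|t|<R+k\}$.

Each new center must meet finitely many conditions, and by property 3 all of them hold when it is large enough.

Put $Sg=\sum_k\psi_k$. By the second condition and property 2, each real point has a complex neighborhood $U$, independent of $g$, on which $Sg$ is holomorphic and

$$|Sg|\le C_U\|g\|. \tag{5}$$

Moreover $|Sg|\le\varepsilon\|g\|$ on $[-R,R]$.

On $D_l$ we have $Sg=\psi_l+e_l$, where $e_l$ is holomorphic and bounded by $\|g\|/6$. Let $l,l'$ be the two indices of law $n$. Property 1 gives $L_nSg=g_n+(Wg)_n$ on $[-1,1]$, where

$$(Wg)_n(x)=e_l(c_n+r_nx)+\sum_\pm e_{l'}\big(d_n+r_n(x\pm v)\big).$$

By (2) this expression is defined for $x$ near $Q_n$. It is even in $v$, so it is holomorphic in $x$, including at $x=\pm1$. Thus $W$ is a linear map on $X$ with $\|W\|\le1/2$. For every $F\in X$, the function $S(I+W)^{-1}F$ therefore solves all the equations $L_n\varphi=F_n$, and it is bounded by $2\varepsilon\|F\|$ on $[-R,R]$. Taking $F=(f_n)$ proves (1).

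To approximate a continuous function on $[-R,R]$, choose $G(t)=(\text{polynomial})\cdot e^{-t^2}$ within $\varepsilon$ of it. Since $G$ tends to zero in horizontal strips, we can also require $|G|\le1/3$ on every $D_l$. Then $F=(f_n-L_nG)$ has norm at most 1. The operator $G+S(I+W)^{-1}F$ satisfies (1) and is within $3\varepsilon$ of the target.

(b) Rescale the boxes to $[-1,1]^a$. Choose $Q_n$ and a surrounding contour $\Gamma_n$, at distance $\delta_n>0$ from $Q_n$, such that $f_n$ is holomorphic near the $a$-fold product of the closed region bounded by $\Gamma_n$. Choose $M_n\ge1$ with

$$\sup_{\Gamma_n^a}|f_n|\cdot\Big(\frac{\operatorname{length}\Gamma_n}{\delta_nM_n}\Big)^a\le2^{-n}.$$

Construct $S(I+W)^{-1}$ with these weights for each coordinate $j$, and extend it complex-linearly. For $\zeta\in\Gamma_n$, let $K_n^j(\zeta,\cdot)$ be its value on the sequence whose $n$th entry is $1/(\zeta-x)$ and whose other entries vanish. This depends continuously on $\zeta$, and (5) bounds it on $U$ by $2C_U/(\delta_nM_n)$. Hence

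$$\varphi(t)=\sum_n\frac1{(2\pi i)^a}\int_{\Gamma_n^a}f_n(\zeta)\prod_{j=1}^aK_n^j(\zeta_j,t_j)\,d\zeta$$

converges uniformly in a complex neighborhood of every real point. Applying $L_k$ in each variable removes the terms with $n\ne k$ and leaves Cauchy's formula for $f_k$. The real part of $\varphi$ on $\mathbb R^a$ is the required operator. □

### A.4 WHEN THE SHORTEST DESCRIPTION DISCARDS THE TRUTH

We need one observation about square roots. Suppose that a formula with an analytic operator is defined on a box. Then the box contains an open set of full measure, which we call a *regular set*, with two properties. Every node is analytic on it, and on each component the argument of each square root is either positive or identically zero. To construct it, work upward from the leaves. At each square root, remove the zeros of its argument from the components on which that argument is not identically zero.

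**Corollary 2** (More laws need not help). *Let $f$ be nonconstant and analytic on $\mathbb R$, and let $m\ge1$. Consider the laws $\sum_{k=0}^{19}w_{ik}f(x)^k$ on $[-1,1]$, for $i=1,\dots,m$. Minimize total size over all descriptions whose operator is analytic on $\mathbb R$. For almost every $w\in\mathbb R^{20m}$, no minimizer has an operator of the form $\lambda_1f(\lambda_2t+\lambda_3)+\lambda_4$.*

*Proof.* By Theorem 1 a minimizer has at most $32m$ nodes. For almost every $w$ all the laws are nonconstant. A tree with $q$ constants and at least one variable has at least $2q+1$ nodes, so a minimizer has at most $31m/2$ constants. Together with the four $\lambda_j$, this is fewer than $20m$ parameters.

For each law, choose 20 rational points with distinct values of $f$ in one component of a regular set. Replace the square roots that vanish on this component by $0$. The values of the formulas at these points are then smooth functions of the parameters, on an open set containing the given parameters. The values determine $w$ linearly, by Vandermonde's determinant. Thus $w$ lies in a smooth image of an open set of dimension below $20m$, and this image is null. There are only countably many choices of trees and points. □

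## B THE CAPACITY OF AN OPERATOR

### B.1 THE THRESHOLD

In this appendix laws and operators have domain $[-1,1]^a$, so every call must receive its arguments in that cube. Let $T_k$ be the Chebyshev polynomials. For a multi-index $k$, write $|k|=\sum_jk_j$ and $\mathbf T_k(x)=\prod_jT_{k_j}(x_j)$. We use Bernstein's estimate: the Chebyshev coefficients of a function in $\mathcal A_\kappa$ are $O(e^{-|k|/\kappa'})$ for every $\kappa'>\kappa$.

A *random law of rate $\kappa$* is $\sum_k\xi_ke^{-|k|/\kappa}\mathbf T_k$, where the $\xi_k$ are independent and uniform on $[-1,1]$. It always belongs to $\mathcal A_\kappa$.

**Theorem 3** (Capacity). *Let $\kappa,\kappa_1,\dots,\kappa_m>0$.*

*(a) If $\sum_i\kappa_i^a<\kappa^a$, there are fixed formulas, without nested calls, that describe any laws $f_i\in\mathcal A_{\kappa_i}$ with a suitable $\varphi\in\mathcal A_\kappa$.*

*(b) If $\sum_i\kappa_i^a>\kappa^a$, then independent random laws of rates $\kappa_1,\dots,\kappa_m$ almost surely have no description with an operator in $\mathcal A_\kappa$.*

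*Proof of (a).* From $T_p(\cos\theta)=\cos p\theta$ we get $T_p^{-1}(\mathcal E_\tau)=\mathcal E_{p\tau}$. It follows that $\mathcal A_{p\tau}$ consists exactly of the functions

$$f(x)=\sum_{j\in\{0,\dots,p-1\}^a}x^j\,g_j(T_px),\qquad g_j\in\mathcal A_\tau, \tag{6}$$

where $T_p$ acts on each coordinate. Such sums clearly lie in $\mathcal A_{p\tau}$. Conversely, for $a=1$ and $z\in\mathcal E_\tau$, let $\sum_jg_j(z)x^j$ be the polynomial that interpolates $f$ at the $p$ roots of $T_p(x)=z$, counted with multiplicity. Hermite's contour formula shows that the $g_j$ are holomorphic, and they are real for real $z$. For general $a$, interpolate in each variable in turn.

Choose $\kappa'<\kappa$ with $\sum_i\kappa_i^a<\kappa'^a$. Choose a power of two $q$ so large that the integers $p_i=\lceil q\kappa_i/\kappa'\rceil$ satisfy $\sum_ip_i^a\le q^a$. Put $\tau=\kappa'/q$. Then $f_i\in\mathcal A_{p_i\tau}$, so (6) splits the laws into at most $q^a$ functions in $\mathcal A_\tau$. Label these $g_l$ with distinct $l\in\{0,\dots,q-1\}^a$, and set the unused $g_l$ to zero.

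Since $\tau<\kappa/q$, there is $\mu\in(0,1)$ with $\mathcal E_{\kappa/q}\subset\mu\,\mathcal E_\tau$. By (6),

$$\varphi(t)=\sum_lt^l\,g_l(T_qt/\mu)$$

belongs to $\mathcal A_\kappa$. For $z\in[-1,1]$, the equation $T_q(t)=\mu z$ has $q$ distinct roots in $(-1,1)$. They are formulas in $z$, obtained by iterating $y\mapsto\pm\sqrt{(1+y)/2}$ from $y=\mu z$.

For $z\in[-1,1]^a$, consider the product grid of these roots. On that grid $\varphi$ agrees with the polynomial $\sum_lg_l(z)t^l$. Lagrange interpolation therefore gives a formula for each $g_l(z)$, with no vanishing denominator. Substituting these formulas into (6) describes each $f_i$. □

*Proof of (b).* Fix $\kappa'>\kappa$ and $\rho\in(0,1)$ with

$$(1-\rho)^{a+1}\sum_i\kappa_i^a>\kappa'^a. \tag{7}$$

We use the Remez inequality of Brudnyi & Ganzburg (1973). If a measurable set $G$ fills a fraction at least $1-\sigma$ of a convex body in $\mathbb R^a$, then every real polynomial $P$ of degree $d$ is bounded on the body by

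$$T_d\Big(\frac{1+\sigma^{1/a}}{1-\sigma^{1/a}}\Big)\sup_G|P|.$$

Since $T_d(y)\le(y+\sqrt{y^2-1})^d$ for $y\ge1$, we can fix $\sigma>0$ such that the first factor is at most $e^{\rho n/2}$ whenever $d\le n\max_i\kappa_i$.

*Countably many types.* Take any description with $\varphi\in\mathcal A_\kappa$. Inside a regular set of the $i$th formula, choose finitely many closed rational boxes whose union $G_i$ fills a fraction at least $1-\sigma$ of the cube. Choose an integer $B$ that bounds the absolute values of:

- the constants, and all node values on the boxes;
- the reciprocals, on each box, of denominators, of arguments of logarithms, and of arguments of the square roots that do not vanish there;
- the numbers $e^{|k|/\kappa'}\varphi_k$, where the $\varphi_k$ are the Chebyshev coefficients of $\varphi$.

The *type* of the description records the trees without their constant values, the boxes, which roots vanish on which boxes, and $B$. There are countably many types, so it suffices to treat one.

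Operators of this type have a common Lipschitz constant, because $|T_k'|\le k^2$ on $[-1,1]$. Each library function is Lipschitz on the compact set of arguments that the type allows. Induction on the trees shows that the $i$th laws of two descriptions $(\varphi,c)$ and $(\tilde\varphi,\tilde c)$ differ on $G_i$ by at most $C(\|\varphi-\tilde\varphi\|_\infty+|c-\tilde c|)$. Here $C$ depends only on the type.

*Covering one type.* Comparison with an integral gives, for each $\lambda>0$,

$$\sum_{|k|\le\lambda n}\Big(n-\frac{|k|}\lambda\Big)=(\lambda^a+o(1))\,\Lambda_n,\qquad\Lambda_n=\frac{n^{a+1}}{(a+1)!}. \tag{8}$$

Round the constants, and the coefficients $\varphi_k$ with $|k|\le\kappa'n$, to multiples of $e^{-n}$. By (8) there are at most $\exp((\kappa'^a+o(1))\Lambda_n)$ outcomes. Two descriptions with the same outcome give laws that differ on $G_i$ by at most $e^{-n+o(n)}$.

Suppose that both collections of laws are possible values of the random laws. Their $i$th difference is then within $e^{-n+o(n)}$ of its Chebyshev truncation at degree $\kappa_in$. By the Remez inequality, the difference is at most $e^{-(1-\rho/2)n+o(n)}$ on the whole cube. So for large $n$, all its Chebyshev coefficients have modulus at most $e^{-(1-\rho)n}$.

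Each outcome therefore confines the variable $\xi_k$ of law $i$ to an interval of probability at most $e^{-(1-\rho)n+|k|/\kappa_i}$. Multiply these bounds over all $i$ and all $|k|\le(1-\rho)\kappa_in$, apply (8), and sum over the outcomes. The collections that have a description of this type have outer probability at most

$$\exp\Big(\big(\kappa'^a-(1-\rho)^{a+1}\textstyle\sum_i\kappa_i^a+o(1)\big)\Lambda_n\Big).$$

By (7) this tends to zero. □

### B.2 APPROACHING THE THRESHOLD WITH BOUNDED SIZE

**Theorem 4** (Bounded size near capacity). *Let $a=1$. For all $\kappa_0,\varepsilon>0$ there is $s=s(\kappa_0,\varepsilon)$ with the following property. For every $m$, any $m$ laws in $\mathcal A_{\kappa_0}$ have a description with an operator in $\mathcal A_{(1+\varepsilon)m\kappa_0}$ in which every formula has at most $s$ nodes.*

The proof merges the laws into blocks of fixed size by Theorem 3(a), and then packs the blocks tightly by Lemma 1.

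*Proof.* Fix $\delta\in(0,1)$ with $(1+\delta)^2(1+2\delta)(1+7\delta)\le1+\varepsilon$. Put $b=1+\delta$, and take $h_0,C$ from Lemma 1. For an integer $M$ put

$$\lambda=(1+\delta)M\kappa_0,\qquad h=\frac2{(1+2\delta)\pi\lambda}.$$

Fix $M$ so large that $h\le\delta h_0$ and $12Ch/\delta^2\le1/2$.

Theorem 3(a) handles the finitely many values $m<M/\delta$. For larger $m$, divide the laws into $N=\lceil m/M\rceil$ blocks of at most $M$ laws, so that $NM\le(1+\delta)m$. By Theorem 3(a), fixed formulas describe block $n$ with an operator $\Phi_n\in\mathcal A_\lambda$. By substitution, it now suffices to describe $\Phi_1,\dots,\Phi_N$ by formulas of bounded size with one operator of rate $(1+2\delta)(1+7\delta)N\lambda$.

*From ellipses to rectangles.* As $J\to\infty$, the function $\Theta(x)=J\arcsin\big(x\sin\frac{\pi}{2J}\big)$ converges to $\pi x/2$ uniformly on disks. Fix a power of two $J$ such that $\Theta$ is holomorphic and $|\Theta'|\le(1+\delta)\pi/2$ on $|x|\le3$. On the rectangle $Q$ with parameters $b,h$ we have $|\operatorname{Im}\Theta|\le(1+\delta)\pi h/2<1/\lambda$. Hence

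$$F_n=\Phi_n\circ\sin\circ\,\Theta\in A(Q).$$

The map $x\mapsto y=\sin\Theta(x)$ is a bijection of $[-1,1]$. Its inverse is a fixed formula: apply the half-angle map $y\mapsto(\sqrt{1+y}-\sqrt{1-y})/2$ a total of $\log_2J$ times, and divide by $\sin\frac\pi{2J}$. So it suffices to describe the $F_n$.

*Packing the rectangles.* Divide $[0,N\ell]$ into $N$ cells of length $\ell=2+14\delta$. In cell $n$ place an interval of half-length $b$ with center $c_n$, and an interval of half-length $5\delta$ with center $d_n$. Give each interval its own margin of $\delta/2$ on both sides. For $g\in A(Q)^N$, with the maximum norm, put

$$\psi(t)=\sum_{n=1}^N\Big[P_1g_n(t-c_n)+P_2g_n\Big(\frac{t-d_n}\delta\Big)\Big],\qquad Sg(t)=\sum_{k\in\mathbb Z}\big[\psi(2kN\ell+t)+\psi(2kN\ell-t)\big].$$

The reflected and translated intervals form a bi-infinite row with gaps $\delta$. Each $P_1$ or $P_2$ term of $Sg$ belongs to one of these intervals. By property 3, the term is at most $Ch\|g\|/\Delta^2$ when $\operatorname{Re}t$ is at distance $\Delta>0$ from its interval. Since $h\le\delta h_0$, the series defines a holomorphic function on $|\operatorname{Im}t|<h$. This function is even, has period $2N\ell$, and is real on $\mathbb R$.

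When $\operatorname{Re}t$ lies in one interval, the terms of all the other intervals have a holomorphic sum of modulus at most

$$2\sum_{k\ge1}\frac{Ch\|g\|}{(k\delta)^2}\le\frac{4Ch\|g\|}{\delta^2}.$$

Using (2), property 1 and evenness in $v$, as in Appendix A.3, we obtain

$$Sg(c_n+x)+\sum_\pm Sg\big(d_n+\delta(x\pm v)\big)=g_n(x)+(Wg)_n(x)\qquad(x\in[-1,1]),$$

where $W$ acts linearly on $A(Q)^N$ and $\|W\|\le12Ch/\delta^2\le1/2$. So $\Psi=S(I+W)^{-1}F$ gives every $F_n$ with three calls.

Finally, $\Psi$ is even and periodic, so $\Psi(t)=\varphi\big(\cos\frac{\pi t}{N\ell}\big)$ for some $\varphi\in\mathcal A_\kappa$, where

$$\kappa=\frac{N\ell}{\pi h}=(1+2\delta)(1+7\delta)N\lambda\le(1+\varepsilon)m\kappa_0 .$$

The number $N$ enters the formulas only through the values of their constants. □

## C THE ROLE OF THE SQUARE ROOT

**Theorem 5** (Addition and subtraction suffice). *For any sequence of analytic laws on $[-1,1]$ there is an operator $\varphi$, continuous on $[0,\infty)$ and analytic on $(0,\infty)$, for which (1) holds with $v_n$ replaced by $\varphi(1+x)+\varphi(1-x)$.*

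*Proof.* Put $L_0\psi(x)=\psi(1+x)+\psi(1-x)$, and define $G$ by

$$\pi\,G(1+x)=\sqrt{1-x^2}\,\arccos x+\tfrac x2\log(4+4x^2).$$

At $x=\cos\theta$ the first term is $\theta\sin\theta$, which is even in $\theta$. It therefore continues analytically past $x=1$, as $-\sqrt{x^2-1}\,\operatorname{arccosh}x$. Thus $G$ is continuous on $[0,\infty)$ and analytic on $(0,\infty)$. For large $\operatorname{Re}t$ it is holomorphic and $O(\log|t|/|t|)$. The second term is odd and $\arccos x+\arccos(-x)=\pi$, so $L_0G=\sqrt{1-x^2}$.

Repeat the proof of Theorem 1(a) with one more entry $g_0$, of weight 1. It ranges over the even functions in $A(Q_0)$, where $Q_0$ has $b=2$ and $h=1$. It contributes the single term

$$\psi_1(t)=\frac1{2\pi i}\int_{\partial Q_0\cap\{\operatorname{Re}\zeta\le0\}}\frac{g_0(\zeta)\,d\zeta}{\zeta-(t-1)},$$

to which we attach the disk $D_1=\{|t-1|<5\}$. This term is real analytic on $(-1,\infty)$. For large $\operatorname{Re}t$ it is holomorphic and $O(\|g_0\|/|t|)$. The substitution $\zeta\mapsto-\zeta$ and Cauchy's formula give $L_0\psi_1=g_0$.

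Choose the remaining centers as before, so that their disks lie far to the right and $|G|\le1/3$ on them. The second condition in Appendix A.3 is not imposed on $\psi_1$. The new entry $(Wg)_0=L_0e_1$ is even, and again $\|W\|\le1/2$. Take $F_0=0$ and $F_n=f_n-L_nG$ for $n\ge1$. Then $\varphi=G+S(I+W)^{-1}F$ satisfies $L_0\varphi=\sqrt{1-x^2}$ and $L_n\varphi=f_n$ for all $n\ge1$. □

**Theorem 6** (Affine arguments). *Let $f_i(x)=\sum_k\xi_{ik}x^k/k!$ for $i=1,2$, where the $\xi_{ik}$ are independent and uniform on $[-1,1]$. Almost surely, these two laws on $[-1,1]$ have no description over $+,-,\times,\sqrt{\cdot}$ in which the operator is analytic on $\mathbb R$ and every call has an argument affine in $x$.*

*Proof.* Suppose that such a description exists, and let $u_1,\dots,u_s$ be the nonconstant arguments of its calls. Let the finite list $c$ contain the constants, the coefficients of the $u_j$, and the values of the calls with constant arguments. Sums, products and square roots of elements integral over a ring are integral over it. So each $f_i$ satisfies on $[-1,1]$ a monic polynomial equation with coefficients in

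$$\mathbb Q\big[c,\,x,\,\varphi(u_1x),\dots,\varphi(u_sx)\big].$$

By analyticity, these equations hold on all of $\mathbb R$.

The $u_j$ and $x\mapsto x+1$ generate a countably infinite solvable group, which is amenable. By the criterion of Følner (1955), it has finite subsets $\Sigma$ of arbitrarily large size $N$ with $|\bigcup_ju_j\Sigma|\le3N/2$. Each element other than the identity fixes at most one point, so some $x_0\in\mathbb R$ has trivial stabilizer. Write $\Sigma x_0=\{x_1,\dots,x_N\}$. The coordinates of the vector

$$\big(x_l,\ f_1(x_l),\ f_2(x_l)\big)_{l\le N}\in\mathbb R^{3N}$$

are algebraic over the field generated by $c$, $x_0$ and at most $3N/2$ values of $\varphi$. For large $N$, their transcendence degree over $\mathbb Q$ is below $2N$. The vectors with this property form a set $Z_N$, which is covered by countably many real algebraic sets of dimension below $2N$.

Now fix $N$ and condition on the $\xi_{ik}$ with $k\ge N$. Wherever the $x_l$ are distinct, Lagrange interpolation expresses the other $2N$ coefficients as a smooth function of the displayed vector. The image of $Z_N$ under this function is null in $\mathbb R^{2N}$. A union over $N$ completes the proof. □

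## D SCOPE OF THE RESULTS

The restriction on the number of variables cannot be dropped. Ostrowski (1920) showed that $\sum_nx^n/n^y$ is not a finite superposition of algebraic functions and analytic functions of one variable.

Short laws can still determine an operator. Our results also do not conflict with the theorems of Anonymous (2027), whose rival operators lie in a fixed finite-dimensional family.

We do not claim that 32 nodes or three calls are optimal. Theorem 3 leaves open the case $\sum_i\kappa_i^a=\kappa^a$, and Theorem 4 is proved only for unary operators and laws of a common rate.
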